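# Regression with singular regressors: an elbow in the minimax rate and the dimension of the slow points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much smoothness beyond Lipschitz can be exploited in nonparametric regression when the regressors are singular. The errors are Gaussian and the regression function is $\beta$-Hölder on $R^q$, $\beta>1$. The regressors are Ahlfors regular of dimension $d\le q-1$, on a support of smoothness $1\le\gamma<\beta$; the value $\gamma=1$ imposes no restriction and admits fractals. Over this class the minimax rate in $L^p$ is the intrinsic rate $n^{-\beta/(2\beta+d)}$ exactly when $p\le(2\beta+d)/(\beta-\gamma)$. For larger $p$, including $p=\infty$, it is $n^{-(\gamma+d/p)/(2\gamma+d)}$, with no logarithmic factor. For a fixed distribution and $\gamma<\alpha<\beta$, the points at which the minimax exponent drops, along a subsequence, to that of $\alpha$-smooth functions form a set of Hausdorff dimension at most $d(\alpha-\gamma)/\min(\alpha,\beta-1)$. One distribution attains this bound for all $\alpha$ at once.

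## 1 Introduction

We consider estimation of $m$ in
$$Y=m(X)+u,\qquad X\in R^q,\tag{1}$$
when the distribution $P_X$ has no density.

Kankanala, Schafgans and Zinde-Walsh (2023), henceforth KSZ, develop limit theory for kernel estimators in this setting through the probability of small cubes $C(x,h)$. Their leading class is Ahlfors regular: $P_X(C(x,h))\asymp h^d$ on the support. For the Nadaraya–Watson (NW) estimator they obtain a bias of order $h$ and a variance of order $(nh^d)^{-1}$, which balance at the rate $n^{-1/(2+d)}$. Their result for the local linear (LL) estimator also requires a normalized moment matrix to have an invertible limit.

If $m$ has smoothness $\beta>1$, one hopes to improve the NW rate to the intrinsic rate $n^{-\beta/(2\beta+d)}$. We find exactly how far such an improvement is possible, for any estimator. Items A and B describe earlier work, and items C–E the results of this paper.

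**A** The intrinsic rate is known in several settings. Stone (1982) treats regressors with a density. Kpotufe (2011) obtains it pointwise, up to logarithms, for Lipschitz $m$, and Schafgans and Zinde-Walsh (2026) extend the NW theory of KSZ to dependent data. For higher smoothness, Bickel and Li (2007) study local polynomials on manifolds. Nakada and Imaizumi (2020) obtain the rate in $L^2(P_X)$, up to logarithms, on sets of low Minkowski dimension.

**B** Degeneracy at one given point can change the rate. Gaïffas (2005) treats a vanishing or exploding design density. Closest to our pointwise results, Bertin and Klutchnikoff (2026) show for density estimation that local volume alone does not ensure the stability of polynomial fits. They compute minimax rates at singular boundary points of full-dimensional domains.

**C** Theorem 1 gives the minimax rate in $L^p(P_X)$ for every $p\in[1,\infty]$, when $d\le q-1$ and the support has smoothness $1\le\gamma<\beta$. The rate has an elbow at $p^*=(2\beta+d)/(\beta-\gamma)$. Over all Ahlfors-regular distributions the uniform rate is exactly the NW rate $n^{-1/(2+d)}$, however large $\beta$ is.

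**D** Theorem 2 gives, for the same classes, the largest possible Hausdorff dimension of the set of points with a given slow rate.

**E** Proposition 1 shows that LL does not attain the rate of Theorem 1 for $p>2+d/\beta$, under any bandwidths that do not depend on the responses.

We know of no earlier version of C or D. Elbows are familiar for Besov classes (Donoho et al., 1996), where spikes in the function cause them. Here the class is a Hölder ball and the spikes are in the support.

The lower bound beyond the elbow comes from a single spike. The main work is to show that no arrangement of spikes, at any collection of scales and in any directions, is worse. For this we use a rank argument on least favourable functions (Lemma A.3).

Section 2 gives the set-up, Section 3 the results, and Section 4 concludes. Appendix A states the technical results, which are proved in Appendix B. Appendix C proves the theorems.

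## 2 The set-up

Write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, and $C(x,h)=\{y:\|y-x\|\le h\}$. The support of $P_X$ is $S$. Constants in $\lesssim$ and $\asymp$ depend only on $q,d,\beta,\gamma,M$ and on the exponent $p$ or $\alpha$ under discussion. Throughout, $n$ is large.

### 2.1 Assumptions

For $t>0$ let $k(t)$ be the largest integer strictly below $t$. Let $\mathcal H(t)$ be the set of functions whose partial derivatives of orders $0,\dots,k(t)$ are bounded by 1, and whose derivatives of order $k(t)$ are $(t-k(t))$-Hölder with constant 1.

**Assumption 1** *The sample $(Y_i,X_i)$, $i=1,\dots,n$, is i.i.d. from (1), with $u\sim N(0,1)$ independent of $X$.*

**Assumption 2** *The function $m$ belongs to $\mathcal H:=\mathcal H(\beta)$ on $R^q$, with $\beta>1$.*

Let $k=k(\beta)$, and let $T_yf$ be the Taylor polynomial of degree $k$ of $f$ at $y$. For $f\in\mathcal H$,
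$$|(f-T_yf)(x)|\lesssim\|x-y\|^\beta,\qquad \|\nabla(f-T_yf)(x)\|\lesssim\|x-y\|^{\beta-1}.\tag{2}$$

### 2.2 The distribution of the regressors

**Definition 1** *$\mathcal A(d,1)$ is the class of distributions on $[0,1]^q$ with*
$$M^{-1}h^d\le P_X(C(x,h))\le Mh^d\qquad(x\in S,\ 0<h\le1).$$

This is the class $\mathcal A(s)$ of KSZ with $d=sq$. The dimension $d$ need not be an integer.

**Definition 2** *For $\gamma>1$ and integer $d$, $\mathcal A(d,\gamma)$ consists of those $P_X\in\mathcal A(d,1)$ whose support is a union of at most $M$ sets $G([0,1]^d)$ with the following properties. The components of $G/M$ lie in $\mathcal H(\gamma)$, and $P_X$ dominates $M^{-1}$ times the image of Lebesgue measure on $[0,1]^d$ under $G$.*

For suitable $M$ this covers compact $C^\gamma$ submanifolds with a density bounded above and away from zero.

**Assumption 3** *$P_X\in\mathcal A(d,\gamma)$, where $1\le\gamma<\beta$ and $0<d\le q-1$. The constant $M$ exceeds a threshold depending only on $q,d,\gamma$.*

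The last two restrictions, on $d$ and on $M$, are used only in the lower bounds.

### 2.3 The estimators

We use the conditional minimax linear estimator of Donoho (1994); see also Armstrong and Kolesár (2018). It is
$$\hat m(x)=\sum_iw_i(x)Y_i,\qquad w(x)=\arg\min_{w\in R^n}\Big\{\sup_{f\in\mathcal H}\Big(f(x)-\sum_iw_if(X_i)\Big)^2+|w|^2\Big\}.$$
The criterion is strictly convex, so the weights are unique and continuous in $(x,X_1,\dots,X_n)$. They do not depend on $P_X$, $d$ or $\gamma$.

Put
$$p^*=\frac{2\beta+d}{\beta-\gamma}.$$
For uniform loss we use a function $\tilde m\in\mathcal H$ that minimizes $\sum_i|f(X_i)-\hat m(X_i)|^{p^*}$ over $f\in\mathcal H$ to within $n^{-p^*}$. It can be chosen measurably from a countable dense subset of $\mathcal H$.

## 3 Rates of convergence

### 3.1 Integrated and uniform loss

Define
$$\psi_{n,p}=\begin{cases}n^{-\beta/(2\beta+d)},&1\le p\le p^*,\\ n^{-(\gamma+d/p)/(2\gamma+d)},&p^*\le p\le\infty.\end{cases}$$
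The two expressions agree at $p^*$.

**Theorem 1** *Under Assumptions 1–3, for every $p\in[1,\infty]$,*
$$\inf_{\bar m}\ \sup_{P_X\in\mathcal A(d,\gamma)}\ \sup_{m\in\mathcal H}E\|\bar m-m\|_{L^p(P_X)}\asymp\psi_{n,p}.$$
*The rate is attained by $\hat m$ for $p<\infty$ and by $\tilde m$ for $p=\infty$. The lower bound holds even if $P_X$ is known.*

**Remarks.** 1. For a twice differentiable $m$ and one-dimensional Ahlfors-regular regressors, the rate $n^{-2/5}$ holds exactly for $p\le5$. The uniform rate is $n^{-1/3}$.

2. The theorem says how smooth a manifold must be. Within the range $1\le\gamma<\beta$, the intrinsic rate holds in $L^p$ if and only if $\gamma\ge\beta-(2\beta+d)/p$.

3. Beyond $p^*$ the rate does not depend on $\beta$. Unlike the classical uniform rate of Stone (1982), it has no logarithm at $p=\infty$.

4. The spikes need codimension at least one. Ahlfors-regular sets with $d>q-1$ preserve Markov's inequality (Jonsson and Wallin, 1984), which makes local polynomial fits stable at every point.

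### 3.2 Pointwise loss

Fix $P_X$. For $x\in S$ let
$$R_n(x)=\inf_T\sup_{m\in\mathcal H}\big(E(T-m(x))^2\big)^{1/2},$$
where $T$ ranges over all estimators and may use $P_X$. Define the *effective smoothness* $\alpha(x)$ by
$$\liminf_{n\to\infty}\frac{-\log R_n(x)}{\log n}=\frac{\alpha(x)}{2\alpha(x)+d}.$$
Put
$$\Delta(\alpha)=\frac{d(\alpha-\gamma)}{\min(\alpha,\beta-1)},\qquad\gamma\le\alpha<\beta.$$
This function is continuous, strictly increasing and less than $d$.

**Theorem 2** *Let Assumptions 1–3 hold.*

*(a) For every $P_X\in\mathcal A(d,\gamma)$ we have $\gamma\le\alpha(x)\le\beta$ on $S$, and*
$$\dim_H\{x\in S:\alpha(x)\le\alpha\}\le\Delta(\alpha)\qquad(\gamma\le\alpha<\beta).$$

*(b) There is one $P_X\in\mathcal A(d,\gamma)$ with the following three properties.*

- *$\dim_H\{x\in S:\alpha(x)=\alpha\}=\Delta(\alpha)$ for every $\alpha\in(\gamma,\beta)$.*
- *$\alpha(x)=\gamma$ on a dense $G_\delta$ subset of $S$.*
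- *For every $p$, the minimax $L^p(P_X)$ risk under this known distribution is at least $\psi_{n,p}\,n^{-o(1)}$ along a subsequence.*

**Remarks.** 1. By (a), $\alpha(x)=\beta$ for $P_X$-almost every $x$. For $\gamma=1$ and the distribution in (b), however, no estimator improves on the NW exponent at a topologically generic point. The small cube probability is of order $h^d$ at both kinds of point, so it does not determine the rate when $\beta>1$.

2. For $\gamma=1$ and integer $d$, the distribution in (b) lies on a $C^1$ graph. A $C^1$ chart, as in Bickel and Li (2007), therefore does not give the intrinsic minimax rate at every point.

3. The two branches of $\Delta$ have different causes. For $\alpha\le\beta-1$ the worst support has many narrow spikes, which hide a single global slope. For $\alpha>\beta-1$ it has fewer and wider spikes, each hiding its own local slope.

### 3.3 The local linear estimator

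Whenever its moment matrix is invertible, the LL estimator has weights with $\sum_iw_i(x)X_i=x$. This is so for every kernel and bandwidth vector, and also for local polynomials of higher degree.

**Proposition 1** *Let Assumptions 1–3 hold and $1\le p<\infty$. For each $n$ there is $P_X\in\mathcal A(d,\gamma)$ with the following property. Let $\bar m(x)=\sum_iw_i(x)Y_i$, where the weights do not depend on the responses and satisfy $\sum_iw_i(x)X_i=x$ on $S$. Then at $m=0$,*
$$E\|\bar m-m\|_{L^p(P_X)}\gtrsim n^{-1/p},$$
*even if $\bar m$ is truncated to $[-1,1]$.*

For $p>2+d/\beta$ this is polynomially slower than $\psi_{n,p}$. Note that $2+d/\beta<p^*$.

## 4 Conclusions

For Ahlfors-regular regressors of codimension at least one, the NW rate of KSZ cannot be improved uniformly, whatever the smoothness of $m$. It can be improved to the full intrinsic rate in $L^p$ exactly up to $p^*$. Pointwise, the intrinsic exponent holds outside exceptional sets whose largest possible dimensions are given by $\Delta$. We have not treated adaptation to unknown $\beta$, limit distributions, or functional regressors.

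## A Technical results

Put
$$r=n^{-1/(2\beta+d)},\qquad\rho=n^{-1/(2\gamma+d)},$$
so that $\rho<r$. For a finite measure $\mu$ on $S$ define the modulus
$$\omega_\mu(x)=\max\Big\{f(x):f\in\mathcal H,\ \int f^2d\mu\le1\Big\}\le1.$$
The maximum exists because $\mathcal H$ is compact under locally uniform convergence. We use two measures: $\mu=nP_X$, and the counting measure $\mu_n$ of $X_1,\dots,X_n$.

The first lemma is a form of the modulus principle of Donoho and Liu (1991) and Donoho (1994).

**Lemma A.1** *(a) For $m\in\mathcal H$ and $p<\infty$, $E(|\hat m(x)-m(x)|^p\mid X_1,\dots,X_n)\lesssim\omega_{\mu_n}(x)^p$.*

*(b) $R_n(x)\asymp\omega_{nP_X}(x)$.*

The second lemma provides local averages. They are used only in the analysis and are never computed.

**Lemma A.2** *There are a constant $K_0\ge1$ and an event $\Omega_n$, with $\Pr(\Omega_n^c)\lesssim\rho^{-d}\exp(-cn\rho^d)$, such that the following holds. Let either $\mu=nP_X$ and $0<\delta\le1$, or $\mu=\mu_n$ on $\Omega_n$ and $\rho\le\delta\le1$. For each $x\in S$ there is a linear functional $A=A_{x,\delta}$ such that:*

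*(a) for continuous $f$ and $p\ge1$,*
$$|Af|\le K_0\Big((n\delta^d)^{-1}\int_{C(x,\delta)}|f|^pd\mu\Big)^{1/p};$$

*(b) for $f\in\mathcal H$, $|f(x)-Af|\le K_0\delta^\gamma$;*

*(c) for $f\in\mathcal H$, $y\in S$ and $F=f-T_yf$,*
$$|F(x)-AF|\le K_0\big(\delta^\gamma\|x-y\|^{\beta-1}+\delta^\beta\big).$$

Taking $\delta=\rho$ and $p=2$ in (a) and (b) gives, for either measure,
$$\omega_\mu(x)\le2K_0\rho^\gamma\qquad(x\in S).\tag{A.1}$$

The third lemma limits how many hard estimation problems can lie near one point. It rests on the fact that a matrix close to the identity has large rank, a principle surveyed by Alon (2009). Let $N$ be the dimension of the space of polynomials of degree at most $k$ on $R^q$, and let $\eta=1/(8N)$.

**Lemma A.3** *Fix $y$, and let $I$ be a finite set with positive weights $\kappa_j$. Let $f_j\in\mathcal H$, and let $\ell_j$ be linear functionals, $j\in I$. Suppose that for all $i,j\in I$:*

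*(i) $\ell_jf_j\ge1/2$;*

*(ii) $|\ell_j(f_i-T_yf_i)|\le\eta$;*

*(iii) $\sum_{j}\kappa_j\,1\{|\ell_jf_i|>\eta\}\le B$.*

*Then $\sum_j\kappa_j\le N(N+1)B$.*

We apply it twice, first to the sample and then to the population.

**Lemma A.4** *On $\Omega_n$, for every $p\in[p^*,\infty)$,*
$$\frac1n\sum_{j=1}^n\omega_{\mu_n}(X_j)^p\lesssim\rho^{\gamma p+d}.$$

**Lemma A.5** *Let $\gamma<\alpha<\beta$ and $\delta=n^{-1/(2\alpha+d)}$. The set $\{x\in S:\omega_{nP_X}(x)\ge\delta^\alpha\}$ can be covered by cubes whose radii $t_l$ satisfy*
$$t_l\lesssim\delta,\qquad\sum_lt_l^{\Delta(\alpha)}\lesssim(\log n)^{3+d/(\beta-1)}.$$

## B Proofs of the technical results

We use the standard two-point bound (Tsybakov, 2009, Theorem 2.2). If $f\in\mathcal H$ and $n\int f^2dP_X\lesssim1$, the samples under $m=0$ and $m=f$ have bounded Kullback–Leibler divergence. Hence, for every seminorm $\|\cdot\|_*$,
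$$\inf_{\bar m}\max_{m\in\{0,f\}}E\|\bar m-m\|_*\gtrsim\|f\|_*.\tag{B.1}$$

**Proof of Lemma A.1.** For $g\in L^2(\mu)$ let
$$\Phi(g)=\sup\{f(x):f\in\mathcal H,\ \|f-g\|_{L^2(\mu)}\le1\}.$$
This function is concave, takes values in $[0,1]$ on the unit ball, and equals $\omega_\mu(x)$ at $0$. It therefore has a supergradient $w$ at $0$.

Take $g=f-e$ with $f\in\mathcal H$ and $\|e\|_{L^2(\mu)}\le1$. Then $f(x)\le\omega_\mu(x)+\int w(f-e)\,d\mu$. Optimizing over $e$ and using the symmetry of $\mathcal H$,
$$\sup_{f\in\mathcal H}\Big|f(x)-\int wf\,d\mu\Big|+\|w\|_{L^2(\mu)}\le\omega_\mu(x).$$

With $\mu=\mu_n$, this bounds the criterion that defines $\hat m(x)$ by $\omega_{\mu_n}(x)^2$. The conditional error is Gaussian with mean and standard deviation at most $\omega_{\mu_n}(x)$ in size, which gives (a).

With $\mu=nP_X$, the estimator $\sum_iw(X_i)Y_i$ has bias at most $\omega_\mu(x)$ and variance at most $2\int w^2d\mu\le2\omega_\mu(x)^2$. Together with (B.1) this gives (b). ∎

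**Proof of Lemma A.2.** We construct $Af=\int af\,d\mu$, where $a$ vanishes off $C(x,\delta)$, $|a|\lesssim(n\delta^d)^{-1}$ and $\int|a|\,d\mu\lesssim1$. Part (a) then follows from Hölder's inequality.

*The event.* We first specify a family of test sets.

- If $\gamma=1$, take the cubes $C(z,2^{-i})$ with $\rho/4\le2^{-i}\le1$ and $z$ in a maximal $2^{-i}$-separated subset of $S$.
- If $\gamma>1$, take the sets $G(Q)$, with $G$ a map from Definition 2 and $Q\subset[0,1]^d$ a closed dyadic cube of side at least a small constant times $\rho$.

There are $O(\rho^{-d})$ test sets, each of probability $\gtrsim\rho^d$. Let $\Omega_n$ be the event that each of them contains at least half its expected number of observations. Chernoff's inequality gives the stated probability.

*The case $\gamma=1$.* For both measures, $\mu(C(x,\delta))\gtrsim n\delta^d$. Let $A$ be the $\mu$-average over $C(x,\delta)$. Parts (b) and (c) follow from the mean value theorem and (2).

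*The case $\gamma>1$.* Write $x=G(z)$. Choose a dyadic cube $Q\ni z$ of side $\asymp\delta$ with $G(Q)\subset C(x,\delta)$.

Fix points in the unit cube that are unisolvent for polynomials of degree at most $k$ in $d$ variables. Surround them by small dyadic cubes of a fixed size, and let $Q_l$ be the rescaled copies of these cubes in $Q$. If the fixed size is small enough, the interpolation matrix remains uniformly invertible when point evaluations are replaced by averages. Thus, for any probability measures $\pi_l$ on $Q_l$, there are uniformly bounded $c_l$ with
$$\sum_lc_l\int P\,d\pi_l=P(z)\quad\text{for all polynomials $P$ of degree at most }k.$$

We have $\mu(G(Q_l))\gtrsim n\delta^d$. Let $\pi_l$ be the image of the normalized restriction of $\mu$ to $G(Q_l)$ under a measurable right inverse of $G|_{Q_l}$. Set $Af=\sum_lc_l\int f\circ G\,d\pi_l$. This has the required form.

Let $F$ be either $f$ or $f-T_yf$, and let $\tilde G$ be the Taylor polynomial of $G$ at $z$ of degree $k(\gamma)$. For a constant $K$, on $Q$ we have
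$$|F\circ G-F\circ\tilde G|\lesssim\delta^\gamma\sup_{C(x,K\delta)}\|\nabla F\|,\qquad|F\circ\tilde G-(T_xF)\circ\tilde G|\lesssim\delta^\beta.$$
The polynomial $(T_xF)\circ\tilde G$ has bounded degree and bounded coefficients. Truncating it at degree $k$ about $z$ costs $O(\delta^{k+1})=O(\delta^\beta)$ on $Q$, and the weights $c_l$ reproduce the truncation. Hence
$$|F(x)-AF|\lesssim\delta^\gamma\sup_{C(x,K\delta)}\|\nabla F\|+\delta^\beta.$$
For $F=f$ this gives (b). For $F=f-T_yf$ it gives (c), by (2). ∎

**Proof of Lemma A.3.** Suppose that $W=\sum_j\kappa_j>N(N+1)B$. Draw $j_0,\dots,j_N$ independently from $I$ with probabilities $\kappa_j/W$. By (iii), for $a\ne b$,
$$\Pr(|\ell_{j_b}f_{j_a}|>\eta)\le B/W.$$
There are $N(N+1)$ ordered pairs, so some draw has $|\ell_{j_b}f_{j_a}|\le\eta$ for all $a\neq b$.

For this draw consider the $(N+1)\times(N+1)$ matrix with entries $\ell_{j_b}(T_yf_{j_a})$. By (i) and (ii), its diagonal entries are at least $1/2-\eta$ and its other entries are at most $2\eta$ in absolute value. Since $1/2-\eta>2N\eta$, it is strictly diagonally dominant and hence invertible. But the $N+1$ polynomials $T_yf_{j_a}$ are linearly dependent, a contradiction. ∎

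**Proof of Lemma A.4.** Let $v_j=\omega_{\mu_n}(X_j)$, attained by $f_j$. Thus $f_j(X_j)=v_j$ and $\sum_if_j(X_i)^2\le1$.

Put $K=2K_0/\eta$ and $\mathcal J=\{j:v_j>Kr^\beta\}$. Indices outside $\mathcal J$ contribute $O(r^{\beta p})$ to the average, and $r^{\beta p}\le\rho^{\gamma p+d}$ for $p\ge p^*$.

*Choice of scales.* For $j\in\mathcal J$ set
$$s_j=\frac{v_j}{K\rho^\gamma},\qquad\delta_j=\rho\,s_j^{-2/d},\qquad h_j=s_j^{(2\gamma+d)/(d(\beta-1))}.$$
By (A.1), $s_j\le1$, so $\delta_j\ge\rho$ and $h_j\le1$. Since $v_j>Kr^\beta$, also $\delta_j\le r$. Direct substitution gives
$$K_0(n\delta_j^d)^{-1/2}=K_0\delta_j^\gamma h_j^{\beta-1}=\frac{\eta v_j}2,\qquad K_0\delta_j^\beta\le\frac{\eta v_j}2.\tag{B.2}$$

*The rank argument.* Define $\ell_jf=(f(X_j)-A_{X_j,\delta_j}f)/v_j$. Fix $y\in S$, and let
$$I=\{j\in\mathcal J:\|X_j-y\|\le h_j\},\qquad\kappa_j=v_j^2.$$
We check the conditions of Lemma A.3.

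By Lemma A.2(a) and (B.2), $|A_{X_j,\delta_j}f_i|\le\eta v_j/2$ for all $i$ and all $j\in\mathcal J$. This gives (i). Lemma A.2(c) and (B.2) give (ii). If $|\ell_jf_i|>\eta$, then $|f_i(X_j)|>\eta v_j/2$. Since $\sum_jf_i(X_j)^2\le1$, (iii) holds with $B=4/\eta^2$. Therefore
$$\sum_{j\in\mathcal J}v_j^2\,1\{\|X_j-y\|\le h_j\}\lesssim1\qquad\text{for every }y\in S.$$

*Integration.* This bound covers all levels $v_j$ simultaneously, which is why no logarithm appears. Integrating it with respect to $P_X(dy)$ gives $\sum_{\mathcal J}v_j^2h_j^d\lesssim1$. Equivalently,
$$\sum_{j\in\mathcal J}s_j^{\,2+(2\gamma+d)/(\beta-1)}\lesssim\rho^{-2\gamma}=n\rho^d.$$
The exponent is at most $2+(2\gamma+d)/(\beta-\gamma)=p^*$, and $s_j\le1$. Hence $\sum_{\mathcal J}s_j^p\lesssim n\rho^d$ for $p\ge p^*$. Multiplying by $(K\rho^\gamma)^p/n$ completes the proof. ∎

**Proof of Lemma A.5.** Let $\mu=nP_X$ and $v=\delta^\alpha$, so that $n\delta^dv^2=1$. For each $x$ in the set choose $f_x\in\mathcal H$ with $f_x(x)\ge v$ and $\int f_x^2d\mu\le1$.

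*Assigning a scale to each point.* Let $\tau_i=2^{-i}(4K_0)^{2/d}\delta$, and let $J$ be the first $i$ with $K_0\tau_i^\gamma\le v/4$. Then $1\le J\lesssim\log n$ and $\tau_J\asymp\delta^{\alpha/\gamma}$.

By Lemma A.2(a) and (b), $A_{x,\tau_0}f_x\le v/4$ and $A_{x,\tau_J}f_x\ge3v/4$. So for some $i\in\{1,\dots,J\}$,
$$(A_{x,\tau_i}-A_{x,\tau_{i-1}})f_x\ge\frac v{2J}.$$
Assign $x$ to the first such $i$.

*Counting at one scale.* Fix $i$ and write $\tau=\tau_i$. Let $Z$ be a maximal subset of the points assigned to $i$ with mutual distances greater than $4\tau$. For $x\in Z$ define
$$\ell_x=\frac Jv(A_{x,\tau}-A_{x,2\tau}),\qquad\text{and let}\quad h=\Big(\frac{cv}{J\tau^\gamma}\Big)^{1/(\beta-1)}.$$
Here $c$ is a small constant; in particular $h\le1$.

For $y\in S$ we apply Lemma A.3 to $Z\cap C(y,h)$ with unit weights. Condition (i) holds by construction. Condition (ii) follows from Lemma A.2(c), because $c$ is small and $J\tau^\beta/v\lesssim\delta^{\beta-\alpha}\log n\to0$. The cubes $C(x,2\tau)$, $x\in Z$, are disjoint, so Lemma A.2(a) gives, for each $x'\in Z$,
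$$\sum_{x\in Z}(\ell_xf_{x'})^2\lesssim\frac{J^2}{v^2n\tau^d}=J^2(\delta/\tau)^d.$$
Thus (iii) holds with $B\asymp J^2(\delta/\tau)^d$.

Since $O(h^{-d})$ cubes $C(y,h)$ cover $S$,
$$\#Z\cdot\tau^{\Delta(\alpha)}\lesssim J^{2+d/(\beta-1)}\Big[\tau^{\Delta(\alpha)}\Big(\frac\delta\tau\Big)^d\Big(\frac{\tau^\gamma}{\delta^\alpha}\Big)^{d/(\beta-1)}\Big].$$
As a function of $\tau$, the bracket is a constant multiple of a power. At $\tau=\delta$ it equals $\delta^{\Delta(\alpha)-d(\alpha-\gamma)/(\beta-1)}\le1$. At $\tau=\delta^{\alpha/\gamma}$ it equals $\tau^{\Delta(\alpha)-d(\alpha-\gamma)/\alpha}\le1$. It is therefore bounded on $[\tau_J,\tau_0]$.

The cubes $C(x,4\tau)$, $x\in Z$, cover the points assigned to $i$. Summing over the $J$ values of $i$ proves the lemma. ∎

## C Proofs of the theorems

All the examples are graphs over one base measure $\nu$ on $[0,1]^{q-1}$.

- If $d$ is an integer, $\nu$ is Lebesgue measure on $[0,1]^d\times\{0\}$.
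- Otherwise, $\nu$ is the product of $q-1$ uniform measures on a self-similar Cantor set of dimension $d/(q-1)$.

In both cases $\nu$ is Ahlfors regular of dimension $d$. Let $S_0$ be its support.

For $g\in\mathcal H(\gamma)$ on $R^{q-1}$ with $g\ge0$, let $P_g$ be the law of $(Z,g(Z))$, $Z\sim\nu$. The graph map is bi-Lipschitz with constants depending only on $q$. So $P_g\in\mathcal A(d,\gamma)$ once $M$ is large enough. This fixes the threshold in Assumption 3.

In any dimension, let $\varphi$ be a smooth function with $0\le\varphi\le1$, equal to 1 on $C(0,1)$ and to 0 outside $C(0,2)$. For a small constant $c=c(t,q)\le1$ and any $\tau\le1$, a sum of bumps $c\tau^t\varphi((\cdot-z)/\tau)$ with centres more than $4\tau$ apart belongs to $\mathcal H(t)$.

**Proof of Theorem 1.**

*Upper bound for $p<\infty$.* Since $\psi_{n,p}=\psi_{n,p^*}$ for $p\le p^*$, it suffices to take $p\ge p^*$. By Lemma A.1(a),
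$$E\|\hat m-m\|_{L^p(P_X)}^p\lesssim E\,\omega_{\mu_n}(X_{n+1})^p,$$
where $X_{n+1}$ is a new draw.

If $f\in\mathcal H$ and $\int f^2d\mu_n\le1$, then $\int f^2d\mu_{n+1}\le2$, because $|f|\le1$. Hence $\omega_{\mu_n}\le\sqrt2\,\omega_{\mu_{n+1}}$. By exchangeability,
$$E\,\omega_{\mu_n}(X_{n+1})^p\lesssim E\,\frac1{n+1}\sum_{j=1}^{n+1}\omega_{\mu_{n+1}}(X_j)^p\lesssim\rho^{\gamma p+d}=\psi_{n,p}^p.$$
The second inequality uses Lemma A.4 on $\Omega_{n+1}$. On the complement, whose probability is smaller than any power of $n$, we use $\omega\le1$.

*Upper bound for $p=\infty$.* Let $f=(\tilde m-m)/2\in\mathcal H$. By the definition of $\tilde m$ and Lemmas A.1(a) and A.4,
$$E\sum_i|f(X_i)|^{p^*}\lesssim n^{-p^*}+E\sum_i|\hat m(X_i)-m(X_i)|^{p^*}\lesssim n\rho^{\gamma p^*+d}.$$
On $\Omega_n$, Lemma A.2(a) and (b) with $\delta=\rho$ give
$$\sup_S|f|\lesssim\rho^\gamma+\Big((n\rho^d)^{-1}\sum_i|f(X_i)|^{p^*}\Big)^{1/p^*}.$$
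Off $\Omega_n$ we have $|f|\le1$. Taking expectations, $E\sup_S|f|\lesssim\rho^\gamma=\psi_{n,\infty}$.

*Lower bound $r^\beta$.* Take any $P_X$ in the class. Place $\asymp r^{-d}$ bumps $cr^\beta\varphi((\cdot-x_l)/r)$ at points of $S$ more than $4r$ apart, and let $m$ range over sums of subsets of them. Switching one bump has Kullback–Leibler divergence $O(nr^{2\beta+d})=O(1)$. It changes $m$ by $\asymp r^{\beta+d}$ in $L^1(P_X)$, on a set disjoint from the other bumps. Assouad's lemma (Tsybakov, 2009, Section 2.7) bounds the $L^1$ risk, and hence every $L^p$ risk, below by a multiple of $r^\beta$.

*Lower bound $\rho^{\gamma+d/p}$.* Take $z_0\in S_0$, $g=c\rho^\gamma\varphi((\cdot-z_0)/\rho)$ and $P_X=P_g$. Let $f(x)=c'x^q\varphi(x)$, where $x^q$ is the last coordinate and $c'$ is small enough that $f\in\mathcal H$. Then
$$n\int f^2dP_g\lesssim n\rho^{2\gamma+d}=1,\qquad\|f\|_{L^p(P_g)}\gtrsim\rho^{\gamma+d/p}.$$
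Now apply (B.1). The larger of the two lower bounds is $\psi_{n,p}$. ∎

**Proof of Theorem 2(a).** Write $\omega_n=\omega_{nP_X}$. By Lemma A.1(b) we may replace $R_n$ by $\omega_n$. A single bump of width $r$ gives $\omega_n(x)\gtrsim r^\beta$. With (A.1), this shows $\gamma\le\alpha(x)\le\beta$.

Let $\alpha<\alpha'<\beta$ and $\alpha(x)\le\alpha$. Since $\omega_n(x)$ is nonincreasing in $n$, we have $\omega_n(x)\ge n^{-\alpha'/(2\alpha'+d)}$ for infinitely many $n$ of the form $2^i$.

Apply Lemma A.5 with $\alpha'$ at these sample sizes. For $\varepsilon>0$, the cover at $n=2^i$ satisfies
$$\sum_lt_l^{\Delta(\alpha')+\varepsilon}\lesssim i^{\,3+d/(\beta-1)}\,2^{-i\varepsilon/(2\alpha'+d)},$$
which is summable in $i$. The set of points lying in infinitely many of the covers therefore has dimension at most $\Delta(\alpha')$. Let $\alpha'\downarrow\alpha$. ∎

**Proof of Theorem 2(b).** The graph is a lacunary sum of bumps, in the spirit of Jaffard (2000).

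*Construction.* Let $(\alpha_j)$ run through the rationals in $(\gamma,\beta)$, taking each value infinitely often. At stage $j$ we choose an integer $n_j>n_{j-1}$, with $n_0=1$, and set $\delta_j=n_j^{-1/(2\alpha_j+d)}$. Put
$$(\tau_j,h_j)=\begin{cases}\big(\delta_j^{\alpha_j/\gamma},\,1\big),&\alpha_j\le\beta-1,\\ \big(\delta_j,\ \delta_j^{(\alpha_j-\gamma)/(\beta-1)}\big),&\alpha_j>\beta-1,\end{cases}\qquad\sigma_j=\frac{h_j\tau_j}{\delta_j}.$$
In both cases
$$h_j^{\beta-1}\tau_j^\gamma=\delta_j^{\alpha_j},\qquad\sigma_j=\tau_j^{\Delta(\alpha_j)/d}\le h_j.\tag{C.1}$$

Let $Z_j$ be a maximal subset of $S_0$ with mutual distances greater than $\sigma_j/2$, and let
$$g_j=2^{-j}c\,\tau_j^\gamma\sum_{z\in Z_j}\varphi((\cdot-z)/\tau_j),\qquad\bar g_j=\sum_{i<j}g_i.$$

For $z_0\in S_0$ and $0<h\le1$ consider the function of $(z,t)\in R^{q-1}\times R$
$$f_{j,z_0,h}(z,t)=h^{\beta-1}(t-\bar g_j(z))\;\varphi\Big(\frac{z-z_0}h,\frac{t-\bar g_j(z)}h\Big).$$
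It is $h^\beta$ times a fixed smooth compactly supported function at scale $h$, composed with the smooth shear $(z,t)\mapsto(z,t-\bar g_j(z))$. Hence $f_{j,z_0,h}/\Lambda_j\in\mathcal H$ for some $\Lambda_j\ge1$ that depends on the earlier stages but not on $z_0$, $h$ or $n_j$.

Choose $n_j$ so large that
$$8\tau_j\le\sigma_j\le1/j,\qquad\tau_j\le1/n_{j-1},\qquad\log n_j\ge2^j\Lambda_j.$$
This is possible because $0<\Delta(\alpha_j)<d$. Then $g=\sum_jg_j$ belongs to $\mathcal H(\gamma)$, and $0\le\sum_{i>j}g_i\le1/n_j$. Take $P_X=P_g$. For $\gamma=1$ the gradients converge uniformly, so $g$ is $C^1$.

*The risk on a spike.* Fix $j$ and $z_0\in Z_j$, and let $f=f_{j,z_0,h_j}$. We drop the index $j$ from $n,\alpha,\delta,\tau,h,\sigma$; the implied constants below do not depend on $j$. On the support,
$$0\le f(z,g(z))\le h^{\beta-1}\big(g_j(z)+1/n\big)\,1\{\|z-z_0\|\le2h\}.$$
The cube $C(z_0,2h)$ meets $O((h/\sigma)^d)=O((\delta/\tau)^d)$ bumps of $g_j$, each of $\nu$-measure $O(\tau^d)$. By (C.1),
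$$n\int f^2dP_g\lesssim n\delta^{2\alpha+d}+1/n\lesssim1.$$

Now let $z\in S_0$ with $\|z-z_0\|\le\tau$. Since $1/n\le\delta\le h/8$, we have $g-\bar g_j\le\tau+1/n\le h$. So the cut-off in $f$ equals 1 at $(z,g(z))$, and $f(z,g(z))\ge2^{-j}c\,\delta^\alpha$. Dividing $f$ by a constant multiple of $\Lambda_j$ gives
$$\omega_{n_j}(z,g(z))\gtrsim\frac{n_j^{-\alpha_j/(2\alpha_j+d)}}{\log n_j}\qquad\text{for }z\in U_j:=S_0\cap\bigcup_{z_0\in Z_j}C(z_0,\tau_j).\tag{C.2}$$

*Dimension.* We use the mass transference principle of Beresnevich and Velani (2006, Theorem 3), in the following form. Let $S_0$ be a compact Ahlfors-regular set of dimension $d$, and let $0<s<d$. Let $C(z_l,t_l)$ be balls centred in $S_0$ with $t_l\to0$. If almost every point of $S_0$ lies in infinitely many of the balls $C(z_l,t_l^{s/d})$, then $S_0\cap\limsup_lC(z_l,t_l)$ has infinite $s$-dimensional Hausdorff measure.

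Fix $\alpha\in(\gamma,\beta)$, and take a subsequence along which $\alpha_j\ge\alpha$ and $\alpha_j\to\alpha$. By (C.1), $\tau_j^{\Delta(\alpha)/d}\ge\sigma_j$. The cubes of radius $\sigma_j$ centred on $Z_j$ cover $S_0$. Along the subsequence, $\limsup U_j$ therefore has infinite $\Delta(\alpha)$-dimensional measure, and so does its image on the graph.

By (C.2), $\alpha(x)\le\alpha$ on this image. By part (a), the set $\{\alpha(x)<\alpha\}$ is a countable union of sets of dimension below $\Delta(\alpha)$, so it has $\Delta(\alpha)$-dimensional measure zero. Thus $\{\alpha(x)=\alpha\}$ has dimension at least $\Delta(\alpha)$. Part (a) gives equality.

*The remaining claims.* Take a subsequence with $\alpha_j\to\gamma$. Since $\sigma_j\to0$, the points lying in the relative interior of infinitely many of the corresponding $U_j$ form a dense $G_\delta$ subset of $S_0$. By (C.2) and part (a), $\alpha(x)=\gamma$ on its image.

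Along the same subsequence, (B.1) applied to $f/\Lambda_j$ bounds the $L^p$ risk below by a multiple of
$$\frac{\delta_j^{\alpha_j}\tau_j^{d/p}}{\log n_j}=n_j^{-(\gamma+d/p)/(2\gamma+d)-o(1)}.$$
The lower bound $r^\beta$ was proved above for every distribution in the class. Together these give the last claim. ∎

**Proof of Proposition 1.** Fix $z_0\in S_0$, and choose $\tau\asymp n^{-1/d}$ with $\nu(C(z_0,2\tau))\le1/(2n)$. Put $b=c\tau^\gamma/2$ and
$$g(z)=b\,\varphi((z-z_0)/\tau)+\varepsilon|z|^2\varphi(z).$$
Take $\varepsilon>0$ so small that $g\in\mathcal H(\gamma)$ and the second term is at most $b/\sqrt n$. That term serves only to keep the support outside the spike from being flat.

With probability at least $1/2$, no observation lies above $C(z_0,2\tau)$. On this event $\sum_i(X_i^q)^2\le b^2$.

Let $x\in S$ lie above $C(z_0,\tau)$; such points have $P_g$-measure $\asymp1/n$. Then $\sum_iw_i(x)X_i^q=x^q\ge b$, so $|w(x)|\ge1$ by the Cauchy–Schwarz inequality. At $m=0$, $\bar m(x)$ is conditionally centred normal with variance at least 1. Its conditional mean absolute value is therefore bounded below, with or without truncation. Jensen's inequality for the $L^p$ norm gives $E\|\bar m\|_{L^p(P_g)}\gtrsim n^{-1/p}$. ∎
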